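# A WORST-CASE SQUARE-ROOT LAW FOR STAGEWISE DECOMPOSITION IN MULTISTAGE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for multistage problems of extended linear-quadratic programming commonly sweep forward and backward in time, consulting the constraint sets of one stage at a time. We determine the exponent of the number of sweeps needed in the worst case. Let the data be normalized, with horizon $T$ and stage dimension $d$, and let each stage report at most $b$ bits per sweep. If $d$ exceeds a suitable power of $\log(Tdb)$, depending on $\delta>0$, then every method, randomized or not, needs $(Td)^{1/2-\delta}$ sweeps to find the optimal value within $1/4$. In particular, nearly $\sqrt T$ sweeps are necessary for problems of polylogarithmic dimension, even with messages of polynomial length. An interior-point method attains the exponent $1/2$. The lower bound extends to exact solutions of stage subproblems, with ties broken by least norm, and in that form it applies to envelope methods, stagewise splitting methods and dual dynamic programming.

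## 1. Introduction.

A problem with many time periods is seldom attacked whole. Rockafellar [1], building on work with Wets [2], showed that the gradients of the primal and dual objectives in a multistage problem can be obtained by running the dynamics forward and backward and solving one small subproblem in each period. This is the basic operation of envelope methods [3], [4]. Splitting methods [5], nested Benders decomposition [6] and dual dynamic programming [7] organize their work in similar passes. The cost of a pass is proportional to the horizon $T$, so the success of the approach depends on how many passes are required.

There is reason to hope that the number is small. Everything that the past can tell the future goes through a state vector with only $d$ components, and in the absence of constraints one Riccati recursion settles the matter. One might expect some method to need only a number of passes polynomial in $d$ and in the logarithms of $T$ and the accuracy. The known estimates fall short of this. Those for envelope and proximal methods contain condition constants that can deteriorate with $T$. Those for dual dynamic programming [8], [9], [10] concern particular algorithms. Interior-point theory [11] gives about $\sqrt{Td}$ iterations, but it arrives at this figure without using the narrowness of the coupling between stages.

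The purpose of this paper is to prove that the interior-point exponent is nevertheless the right one, once $d$ is a large enough power of $\log T$. We place no restriction on the computations of a method. We assume only that it visits the stages in forward or backward order, or all in parallel, and that it receives a limited amount of information at each visit. Polynomially many cuts, vertices or subproblem solutions per visit are allowed. The hard problems have all coefficients in $\{0,\pm1\}$ and controls in the unit cube, and the accuracy requested is a constant.

The closest earlier work is of three kinds.

- Dong, Jiang, Lee, Padmanabhan and Ye [12] minimize a sum of low-dimensional Lipschitz convex functions with a nearly linear total number of subgradient calls, by choosing adaptively which term to consult next. Their lower bound is on the total number of calls and amounts to only about $d$ calls per stage.
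- Nemirovski [13] and Bubeck et al. [14] bound the number of parallel rounds when a single oracle represents the whole objective. Their functions hide each piece behind the preceding ones in a space of high dimension. That device is unavailable when every stage can be examined separately.
- Assadi, Karpov and Zhang [15] prove communication lower bounds for linear programs in two variables, which force at most logarithmically many rounds. Assadi, Chen and Khanna [16] obtain polynomially many passes for minimum cuts, with exponentially large capacities and subquadratic memory.

We know of no earlier bound, valid for all stagewise methods, that grows like a power of $T$ for normalized problems of polylogarithmic dimension at constant accuracy.

The proof makes a linear program carry out a long chain of table look-ups. Simulating computation by linear constraints is an old idea [17], but each step ordinarily multiplies errors by a constant, so a long chain calls for exponentially small tolerances. Our main device prevents this growth. Each input is routed through a few out of many copies of a subprogram, in such a way that a wrong input travels mostly through other copies than the right one. About $\ell^2$ copies then let us compose $\ell$ subprograms with no increase in the error factor. Repeating the construction gives a chain of about $\sqrt T$ look-ups.

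Three ingredients are borrowed. The routes are the polynomial designs of Nisan and Wigderson [18]. The use of polynomial encodings to expose a deviation from a long computation is familiar from Feige and Kilian [19]. The entropy argument in Section 5 adapts the standard one for pointer chasing [20], [21].

## 2. Problem models and decomposition methods.

For a nonempty polytope $V$ and a symmetric positive semidefinite matrix $Q$, the *monitoring function* of [1] is
$$\rho_{VQ}(s)=\max_{v\in V}\{s\cdot v-\tfrac12 v\cdot Qv\}.$$
Controls $u_t$ generate states $x_t$ through
$$x_0=B_0u_0,\qquad x_t=A_tx_{t-1}+B_tu_t\quad\text{for } t=1,\dots,T. \tag{1}$$
The problem is to minimize, over $u_t\in U_t$ for $t=0,\dots,T$, the expression
$$f(u)=\sum_{t=0}^T\big[p_t\cdot u_t+\tfrac12u_t\cdot P_tu_t\big]+\sum_{t=1}^T\rho_{V_tQ_t}(q_t-C_tx_{t-1}-D_tu_t). \tag{$\mathcal P$}$$
Here $P_t$ and $Q_t$ are symmetric and positive semidefinite. This is the model of [1] and [2], less some affine and terminal terms that we shall not need.

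Let $\mathcal C(T,d)$ be the class of these problems that are normalized as follows. All stage vectors have dimension at most $d$. The sets $U_t$ and $V_t$ are nonempty polytopes in the cube with sides $[-1,1]$. The entries of the given vectors and matrices lie in $[-1,1]$, and each $A_t$ has spectral norm at most $1$.

In a *decomposition method with messages of $b$ bits*, all the vectors and matrices are public, while $U_t$ and $V_t$ are known only to stage $t$. A *sweep* visits the stages in the order $0,\dots,T$ or in the reverse order, as the method chooses. When visited, a stage appends $b$ bits to a common record. These may be any function of its own sets, the public data, the record so far and a shared supply of random bits. The output is any function of the public data, the final record and the random bits.

Master problems of any size, including ones that treat all the dynamics at once, are thus free of charge. A *parallel round*, in which all stages write simultaneously, is a special case of a sweep.

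**THEOREM 1.** *For every $\delta\in(0,\frac12)$ there is a constant $C$ with the following property. Let $T,d,b$ be positive integers with*
$$d\ge\big[\log_2(4Tdb)\big]^C. \tag{2}$$
*Suppose a decomposition method with messages of $b$ bits finds $\min(\mathcal P)$ within $\frac14$, with probability at least $\frac23$, for every problem in $\mathcal C(T,d)$. Then in the worst case it makes at least $(Td)^{1/2-\delta}$ sweeps.*

*The same is true if the method is asked instead for the initial control $u_0$ of some feasible $u$ with $f(u)\le\min(\mathcal P)+\frac14$. Both assertions hold already for the problems in which the sets $V_t$ are cubes and $P_t=0$, $Q_t=0$. They hold also for the strictly quadratic problems in which every $P_t$ and $Q_t$ is $(16Td)^{-1}$ times the identity.*

The case of chief interest is that in which $b$ is any fixed power of $T$ and $d=\lceil\log_2T\rceil^{C+1}$. Condition (2) then holds for all large $T$.

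The proof occupies Sections 3–5. First we record the matching upper bound. It is essentially known (compare [12, §1.2]), and only the length of the messages needs attention.

**THEOREM 2.** *For $0<\varepsilon\le\frac14$ there is a deterministic decomposition method that finds $\min(\mathcal P)$ within $\varepsilon$ on $\mathcal C(T,d)$ in $O(\sqrt{Td}\,\log(Td/\varepsilon))$ parallel rounds, with messages of $O(d^2\log(2Td))$ bits.*

**Proof.** "Polynomial" will mean bounded by a fixed power of $2Td$. Let $s_t(u)$ be the argument of the monitoring function at stage $t$; this term is absent for $t=0$. Choose a polynomial $M$ that bounds $|s_t(u)|$ and the Lipschitz constant of $f$ on the cube $\|u\|_\infty\le2$, throughout the class. Put
$$\psi_t(u_t,s_t)=p_t\cdot u_t+\tfrac12u_t\cdot P_tu_t+\rho_{V_tQ_t}(s_t)+M\operatorname{dist}(u_t,U_t).$$
The penalty is exact, so the minimum of $\sum_t\psi_t(u_t,s_t(u))$ on that cube is $\min(\mathcal P)$. Define
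$$W_t=\{(u_t,s_t,y_t):\ \|u_t\|_\infty\le2,\ |s_t|\le M+1,\ \psi_t(u_t,s_t)\le y_t\le M'\},$$
where $M'$ is a polynomial such that $|\psi_t|\le M'-2$ under the first two conditions. This convex body has polynomial diameter and contains the unit ball around $(0,q_t,M'-1)$.

Stage $t$ can form a self-concordant barrier $\Phi_t$ for $W_t$ with parameter $O(d)$ [11, §2.5]. Then $\Phi(u,y)=\sum_t\Phi_t(u_t,s_t(u),y_t)$ is a barrier with parameter $\vartheta=O(Td)$. Starting from $u=0$, $y_t=M'-1$, the two-phase short-step method [22, §4.2] minimizes $\sum_ty_t$ within $\varepsilon$ in $O(\sqrt\vartheta\log(Td/\varepsilon))$ Newton steps.

This method tolerates an error of $1/100$ in the local norm of each step. Indeed, an exact step reduces a Newton decrement of $1/5$ to at most $1/16$, and the error leaves it below $1/10$. Multiplying the path parameter by $1\pm1/(20\sqrt\vartheta)$ then keeps it below $1/5$. It is therefore enough to know each $\nabla^2\Phi_t$ to a small inverse-polynomial relative error, and each $\nabla\Phi_t$ to the same error in the dual local norm.

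Initially the eigenvalues of $\nabla^2\Phi_t$ and their reciprocals are polynomial. Each step has local norm at most $\frac12$, so it changes $\nabla^2\Phi_t$ by a factor of at most $4$. The dual local norm of $\nabla\Phi_t$ is always $O(\sqrt d)$. Let each stage report its gradient and Hessian in coordinates in which its previously reported Hessian is the identity. Then $O(\log(2Td))$ bits per entry suffice. □

## 3. Table look-ups as a linear program.

We begin by fixing the parameters. Choose an integer $c\ge2$ with
$$\frac{c-1}{c+1}\cdot\frac{c}{2c+10}\ge\frac12-\delta, \tag{3}$$
and let $C=11(c+1)(2c+5)$. Given $T,d,b$ satisfying (2), put
$$\Lambda=\lfloor\log_2(4Tdb)\rfloor,\quad N=2^{5\Lambda},\quad K=11\Lambda^2,\quad m=10K\Lambda,\quad \ell=(2m)^c.$$
Let $r$ be a prime between $\ell m$ and $2\ell m$, and let $\theta=K/r$. Then
$$\Lambda\ge C,\qquad 2^\Lambda>2Tdb,\qquad \theta\le\frac1{10\Lambda\ell},\qquad r\le(2m)^{c+1}\le\Lambda^{11(c+1)}.$$
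In particular $d\ge r^{2c+5}$.

Let $k$ be the largest integer with $r^{2k+5}\le d$. Let $j$ be the largest integer with $r^{2j+1}\le T$, or $j=0$ if $T<r$. With $h=j+k$ we have
$$c\le k\le h\le\Lambda,\qquad r^{2h}\le Td<r^{2h+10}. \tag{4}$$

Write $[N]=\{1,\dots,N\}$. A *word* is a string of at most $h+1$ letters from $[N]$, and juxtaposition denotes concatenation. There are at most $2N^{\Lambda+1}\le2^K$ words. We can therefore assign to the words $w$ distinct polynomials $\phi_w$ of degree less than $K$ over the field $\mathbb F_r$. Two of these polynomials agree at fewer than $K$ points.

Let $a(w)\in\{0,1\}^{\mathbb F_r\times\mathbb F_r}$ be the indicator vector of the graph of $\phi_w$. The *error relative to $w$* is the linear functional
$$e_w(X)=\frac1r\sum_{(z,y):\,y\ne\phi_w(z)}X_{z,y}.$$
It satisfies
$$e_w(a(w))=0,\qquad 1-\theta\le e_w(a(w'))\le1\ \text{ for } w'\ne w,\qquad |e_w(X)|\le\|X\|_1/r. \tag{5}$$

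The hidden data are *tables* $g_\tau:[N]^h\to[N]$, one for each $\tau\in[\ell]^h$. From them we define functions $g_\sigma:[N]^i\to[N]$ for $\sigma\in[\ell]^i$, working down from $i=h-1$ to $i=0$:
$$g_\sigma(w)=\kappa_\ell,\quad\text{where }\ \kappa_0=1\ \text{ and }\ \kappa_s=g_{\sigma s}(w\kappa_{s-1})\ \text{ for } s=1,\dots,\ell. \tag{6}$$
For $i=0$ this gives a single letter $g_\emptyset$. Let $\bar\zeta\in\{0,1\}$ be its residue modulo $2$.

In the recursive evaluation of $g_\emptyset$, each function $g_\sigma$ is called at exactly one word $w_\sigma$. The word $w_\emptyset$ is empty, and $w_{\sigma s}=w_\sigma\kappa_{s-1}$, where the letters $\kappa_s$ are those of (6) for $w=w_\sigma$.

Next we construct a rooted tree of height $h$. Fix disjoint sets $Z_1,\dots,Z_\ell\subset\mathbb F_r$, each with $m$ elements. A node of depth less than $h$ has one child for every pair $(z,y)$ with $z\in Z_1\cup\dots\cup Z_\ell$ and $y\in\mathbb F_r$. It thus has at most $r^2$ children. Those with $z\in Z_s$ form its *group $s$*.

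Each node has a *type* and *serves* certain words, according to the following rules.

- The root has the empty type and serves the empty word.
- A child in group $s$ of a node of type $\sigma$ has type $\sigma s$.
- The child $(z,y)$ serves $w\kappa$ exactly when its parent serves $w$ and $\phi_w(z)=y$.

Whether a node serves a word does not depend on the last letter of the word. A node of type $\sigma$ is called *live* if it serves $w_\sigma$. The parent of a live node is live, and a live node that is not a leaf has exactly $m$ live children in each group.

Every node $\nu$ is given a control vector $u_\nu$ and a polytope $U_\nu$. The control contains an input $X_\nu$ and an output $Y_\nu$, both in $\mathbb R^{r^2}$. It also contains a pair $(\hat X_{\nu'},\hat Y_{\nu'})$ of such vectors for every child $\nu'$. The polytopes are described by *generators*.

A leaf of type $\tau$ has one generator for each word $w$ that it serves, namely
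$$(X_\nu,Y_\nu)=\big(a(w),\,a(w\,g_\tau(w))\big).$$

Any other node has one generator for each word $w$ that it serves and each *arbitrary* choice of letters $\kappa_1,\dots,\kappa_\ell$, with $\kappa_0=1$. This generator has $X_\nu=a(w)$ and $Y_\nu=a(w\kappa_\ell)$. For the child $\nu'=(z,y)$ in group $s$ it has
$$(\hat X_{\nu'},\hat Y_{\nu'})=\begin{cases}\frac1m\big(a(w\kappa_{s-1}),\,a(w\kappa_{s-1}\kappa_s)\big)&\text{if }\phi_w(z)=y,\\ (0,0)&\text{otherwise.}\end{cases}$$

The control of the root has one more coordinate $\zeta$, which in a generator equals the residue of $\kappa_\ell$ modulo $2$. For the root, $U_\nu$ is the convex hull of the generators. For every other node it is the convex hull of the generators and $0$. Only the polytopes at the leaves depend on the tables.

The *mismatch* at a node other than the root is
$$\Delta_\nu=\|X_\nu-\hat X_\nu\|_1+\|Y_\nu-\hat Y_\nu\|_1.$$
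Let $\Sigma_\nu$ be the sum of the mismatches at all proper descendants of $\nu$. The next theorem is the heart of the construction. Its point is that the factor $\alpha$ is the same at every depth.

**THEOREM 3.** *Let $\alpha=1+3\theta$ and $\omega=\alpha/(1-\theta)$. Suppose every control lies in its polytope. If a node $\nu$ of depth $i$ and type $\sigma$ serves $w$, then*
$$e_{w\,g_\sigma(w)}(Y_\nu)\le\alpha\,e_w(X_\nu)+\beta_i\,\Sigma_\nu/r,\qquad\text{where }\ \beta_i=\alpha\,\omega^{\ell(h-i)}\le3. \tag{7}$$

**Proof.** Since $\theta\le1/(10\Lambda\ell)$, we have $\omega\le1+5\theta$ and $\omega^{\ell h}\le e^{1/2}<2$. This gives the bound on $\beta_i$.

Write $u_\nu$ as a nonnegative combination of generators, and let $\eta$ be the total weight of those whose word is not $w$. By (5),
$$\eta\le e_w(X_\nu)/(1-\theta). \tag{8}$$
If $\nu$ is a leaf, the left side of (7) is at most $\eta$. Then (7) follows from $1/(1-\theta)\le\alpha$.

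Now let $i<h$, and assume the result at depth $i+1$. Let $\bar\kappa_0,\dots,\bar\kappa_\ell$ be the letters that (6) produces from $w$. Let $\eta_s$ be the weight of the generators that have word $w$ but $\kappa_s\ne\bar\kappa_s$, so that $\eta_0=0$. With $\mu(w')$ the weight of the generators having word $w'$, put
$$\chi_s=\frac1m\sum_{w'\ne w}\mu(w')\,\big|\{z\in Z_s:\phi_{w'}(z)=\phi_w(z)\}\big|.$$
The sets $Z_s$ are disjoint, so
$$\sum_{s=1}^\ell\chi_s\le\eta K/m. \tag{9}$$

Fix $s$, and consider the $m$ children $\nu'=(z,\phi_w(z))$ with $z\in Z_s$. They serve $w\bar\kappa_{s-1}$, and $g_{\sigma s}(w\bar\kappa_{s-1})=\bar\kappa_s$. Denote by $e'$ and $e''$ the errors relative to $w\bar\kappa_{s-1}$ and $w\bar\kappa_{s-1}\bar\kappa_s$.

A generator with word $w$ reaches all $m$ of these children. One with word $w'\ne w$ reaches only those with $\phi_{w'}(z)=\phi_w(z)$, and there its output word is wrong, because that word begins with $w'$. Summing over the $m$ children, we get from (5)
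$$\sum_{\nu'}e'(\hat X_{\nu'})\le\eta_{s-1}+\chi_s,\qquad \sum_{\nu'}e''(\hat Y_{\nu'})\ge(1-\theta)(\eta_s+\chi_s). \tag{10}$$
The induction hypothesis, the last inequality in (5) and the fact that $\beta_{i+1}\ge\alpha\ge1$ give for each of these children
$$e''(\hat Y_{\nu'})\le\alpha\,e'(\hat X_{\nu'})+\beta_{i+1}(\Delta_{\nu'}+\Sigma_{\nu'})/r.$$
Let $\Gamma_s$ be the sum of $(\Delta_{\nu'}+\Sigma_{\nu'})/r$ over these children. Combining the last inequality with (10), we find
$$\eta_s\le\omega\,\eta_{s-1}+(\omega-1)\chi_s+\omega\beta_{i+1}\Gamma_s.$$

We now iterate from $s=1$ to $s=\ell$, using (9) and $\sum_s\Gamma_s\le\Sigma_\nu/r$. Since $\omega^\ell\le2$, $\omega-1\le5\theta$ and $K/m\le\frac1{10}$, the result is
$$\eta_\ell\le\omega^\ell(\omega-1)\frac Km\,\eta+\omega^\ell\beta_{i+1}\frac{\Sigma_\nu}r\le\theta\eta+\beta_i\frac{\Sigma_\nu}r .$$
Finally, (5) and (8) yield
$$e_{w\bar\kappa_\ell}(Y_\nu)\le\eta+\eta_\ell\le\frac{1+\theta}{1-\theta}\,e_w(X_\nu)+\beta_i\frac{\Sigma_\nu}r,$$
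and $(1+\theta)/(1-\theta)\le\alpha$. □

**THEOREM 4.** *Let $\Sigma$ be the sum of all the mismatches. The minimum of $\zeta+\Sigma$, subject to $u_\nu\in U_\nu$ for all $\nu$, is $\bar\zeta$. Every feasible point with $\zeta+\Sigma\le\bar\zeta+\varepsilon$ has $|\zeta-\bar\zeta|\le\varepsilon/2$.*

**Proof.** At each live node of depth $i$ and type $\sigma$, take $m^{-i}$ times the generator with word $w_\sigma$ and, if $i<h$, with the letters given by (6). At every other node take $0$. Then all the mismatches vanish and $\zeta=\bar\zeta$.

For any feasible point, the input at the root has error $0$ relative to the empty word. By (5) and (7), the generators at the root with $\kappa_\ell\ne g_\emptyset$ have total weight at most $3\Sigma/((1-\theta)r)\le\Sigma/3$. The weights at the root add up to $1$, so $|\zeta-\bar\zeta|\le\Sigma/3$. Hence $\zeta+\Sigma\ge\bar\zeta+\frac23\Sigma$, and both assertions follow. □

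## 4. Arrangement in stages.

The tree must now be laid out along the time axis. A state of small dimension will suffice, because it has to remember only the ancestors of the current node.

Call the elements of $[\ell]^h$ *steps*, and number them $1,\dots,L$ in lexicographic order, where $L=\ell^h\le Td$. We identify a step with its number. Since $\ell$ is even, a step has the same parity as its last index.

The complete subtree rooted at a node of depth $j$ will be called a *bundle*. It has height $k$. Each node of depth less than $j$ is given a stage of its own, and each bundle is given two consecutive stages. The first of these holds the nodes of the bundle that are not leaves, together with the leaves of odd type. The second holds the leaves of even type. The control of a stage consists of the controls of the nodes it holds, and $U_t$ is the product of their polytopes.

The stages are ordered depth first. A node of depth less than $j$ is followed by the subtrees of its children, one group after another, with the groups in the order
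$$1,\,3,\,\dots,\,\ell-1,\ \ 2,\,4,\,\dots,\,\ell. \tag{11}$$

**THEOREM 5.** *With the stages so arranged, the program in Theorem 4 is a problem in $\mathcal C(T,d)$ with $P_t=0$, $Q_t=0$ and cubes $V_t$. Its public data have entries in $\{0,\pm1\}$ and do not depend on the tables. Each $U_t$ depends on the odd tables alone or on the even tables alone, and $\zeta$ is a coordinate of $u_0$.*

**Proof.** The control of a node has dimension at most $2r^2(1+r^2)+1\le3r^4$, and a bundle has at most $2r^{2k}$ nodes. The control of a stage therefore has dimension at most $6r^{2k+4}$.

Let the state consist of registers $0,\dots,j$ of that length. Its dimension is $6(j+1)r^{2k+4}\le r^{2k+5}\le d$. The stage of a node of depth $i<j$ overwrites register $i$ with its control. The first stage of a bundle overwrites register $j$, and the second stage changes nothing. These rules have the form (1), with $A_t$ diagonal and with all entries of $A_t$ and $B_t$ equal to $0$ or $1$.

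Charge the mismatch of a node of depth $1,\dots,j-1$ at its own stage, and charge all the mismatches in a bundle at the second stage of that bundle. Because the order is depth first, every vector needed is then part of $x_{t-1}$ or of $u_t$. The amount charged at stage $t$ is thus $\|C_tx_{t-1}+D_tu_t\|_1$, for matrices with entries in $\{0,\pm1\}$ and at most $4r^{2k+2}\le d$ rows. This is the monitoring term with $q_t=0$, $Q_t=0$ and $V_t$ the cube with sides $[-1,1]$. The root belongs to stage $0$, so $p_0$ can be chosen to select $\zeta$. All other $p_t$ are zero.

There are two stages if $j=0$, and at most $3r^{2j}\le T$ stages otherwise. Any remaining stages are filled with $U_t=\{0\}$ and zero data. The assertions about dependence on the tables are immediate from the construction. □

## 5. The number of sweeps.

Let all entries of all tables be independent and uniformly distributed on $[N]$. Throughout this section we consider a deterministic method that makes $R\le Td$ sweeps on the resulting problem.

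The *answer* at step $\tau$ is $\xi_\tau=g_\tau(w_\tau)$. By (6) we have $g_\sigma(w_\sigma)=g_{\sigma\ell}(w_{\sigma\ell})$, and in particular $g_\emptyset=\xi_L$. It also follows that for $\tau=(s_1,\dots,s_h)$, the $i$th letter of $w_\tau$ is $1$ if $s_i=1$, and is otherwise the answer at the step
$$(s_1,\dots,s_{i-1},\,s_i-1,\,\ell,\dots,\ell).$$
For the last index $i$ with $s_i>1$, this step is $\tau-1$. For smaller $i$ it is an earlier step.

For $\tau\ge2$ we can therefore write $w_\tau=w_\tau[\xi_{\tau-1}]$, where the words $w_\tau[\kappa]$, $\kappa\in[N]$, are distinct and are determined by $\xi_1,\dots,\xi_{\tau-2}$. We call them the *candidates* at step $\tau$.

A step is *leading* if $s_h=1$, and *ordinary* otherwise. At an ordinary step the candidates differ only in their last letter. Hence a leaf of that type that is not live serves none of them.

For the analysis we enlarge the record by *disclosing* the answers, in order. Just before a stage writes, let $\tau$ be the first step not yet disclosed. If $\tau$ is leading, or if this stage holds a live leaf of type $\tau$, append $\xi_\tau$ to the record and repeat the test with the next step. After the last sweep, append all the remaining answers. The method itself ignores these additions.

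The live leaves of type $\tau$ are determined by $\xi_1,\dots,\xi_{\tau-1}$. The enlarged record therefore always determines whether its next item is a message or a disclosure, and which one.

**THEOREM 6.** *At most $4(2m)^j$ ordinary steps are disclosed during any one sweep.*

**Proof.** Attribute each such disclosure to a live leaf that caused it. We show that, in one sweep, at most $4(2m)^{j-i}$ disclosures are attributed to leaves below any given live node of depth $i\le j$.

The last indices of successive ordinary steps run through $2,3,\dots,\ell,2,3,\dots$, so no three successive ones have the same parity. A stage holds leaves of one parity only. It therefore causes at most two ordinary disclosures, and a bundle causes at most four. This settles the case $i=j$.

Let $\nu$ be a live node of depth $i<j$. The stages of its subtree are visited consecutively, so the disclosures attributed to that subtree concern successive ordinary steps. Every group of $\nu$ has ordinary steps below it, because $k\ge1$. The groups involved thus have consecutive numbers $s,s+1,\dots$, and the sweep meets them in that order.

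In (11), however, $s+1$ never lies between $s$ and $s+2$. So at most two groups are involved, whichever the direction of the sweep. They contain $2m$ live children, and the claim follows by induction. □

Let $\Pi_\tau$ be the enlarged record just before $\xi_\tau$ is appended. Let $\varepsilon_\tau$ be the expected total variation distance between the conditional distribution of $\xi_\tau$ given $\Pi_\tau$ and the uniform distribution on $[N]$.

**THEOREM 7.** *One has $\varepsilon_L\le\frac1{16}$.*

**Proof.** Entropies $H$ are taken with natural logarithms. The original record has $R(T+1)b\le2^{2\Lambda}$ bits, and $L\ln N\le2^{2\Lambda}$. Since $\Pi_\tau$ is determined by the original record and the answers,
$$H(\Pi_\tau)\le2^{2\Lambda+1}. \tag{12}$$
Step $1$ is leading and is disclosed before anything is written, so $\varepsilon_1=0$.

Let $\tau\ge2$, and condition on a possible value $\pi$ of $\Pi_{\tau-1}$. Denote by $\mathcal G$ the collection of tables with the parity of $\tau$, and by $\mathcal G'$ the other tables. The event $\Pi_{\tau-1}=\pi$ says just that the enlarged record begins with $\pi$. Each item of that record, given the preceding items, is a function of $\mathcal G$ alone or of $\mathcal G'$ alone. The event is therefore a product set. Given $\pi$, the collections $\mathcal G$ and $\mathcal G'$ are independent, and $\mathcal G$ is uniform on a set whose relative size is at least $\Pr(\pi)$.

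The value $\pi$ fixes the candidates at step $\tau$. Put $E_\kappa=g_\tau(w_\tau[\kappa])$, and let $\mathcal G^-$ consist of all the other entries of $\mathcal G$. The chain rule and the subadditivity of entropy give
$$\sum_{\kappa=1}^NH(E_\kappa\mid\mathcal G^-,\pi)\ \ge\ H(\mathcal G\mid\pi)-H(\mathcal G^-\mid\pi)\ \ge\ N\ln N-\ln\frac1{\Pr(\pi)}.$$
Let $\lambda_\kappa(\pi)\in[0,1]$ be the total variation distance between the distribution of $E_\kappa$ given $(\mathcal G^-,\pi)$ and the uniform distribution, averaged over $\mathcal G^-$ given $\pi$. By the inequalities of Pinsker and Jensen,
$$\frac1N\sum_{\kappa=1}^N\lambda_\kappa(\pi)\le\Big(\frac1{2N}\ln\frac1{\Pr(\pi)}\Big)^{1/2}. \tag{13}$$

We claim that $\Pi_\tau$ is determined by $(\pi,\mathcal G',\mathcal G^-)$. The item that follows $\pi$ is $\xi_{\tau-1}$, which is an entry of $\mathcal G'$. If $\tau$ is leading, nothing else comes before the disclosure of $\xi_\tau$. If $\tau$ is ordinary, a stage that writes between the two disclosures holds no live leaf of type $\tau$. Its polytope, and hence its message, then involves none of the entries $E_\kappa$. This proves the claim.

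Now $\xi_\tau=E_{\xi_{\tau-1}}$. By conditional independence, its distribution given $(\pi,\mathcal G',\mathcal G^-)$ is that of $E_\kappa$ given $(\pi,\mathcal G^-)$, taken at $\kappa=\xi_{\tau-1}$. Moreover $\xi_{\tau-1}$ is independent of $\mathcal G^-$ given $\pi$. By the claim and the convexity of total variation distance,
$$\varepsilon_\tau\le\mathbb E\big[\lambda_{\xi_{\tau-1}}(\Pi_{\tau-1})\big].$$
Replacing $\xi_{\tau-1}$ here by a uniform letter independent of $\Pi_{\tau-1}$ changes the right side by at most $\varepsilon_{\tau-1}$. Thus (12), (13) and Jensen's inequality give
$$\varepsilon_\tau\le\varepsilon_{\tau-1}+\big(H(\Pi_{\tau-1})/2N\big)^{1/2}\le\varepsilon_{\tau-1}+2^{-3\Lambda/2}.$$
Since $L\le2^{\Lambda-1}$ and $\Lambda\ge6$, we obtain $\varepsilon_L\le2^{-1-\Lambda/2}\le\frac1{16}$. □

**Proof of Theorem 1.** We use the problems of Theorem 5, either as they stand or with every $P_t$ and $Q_t$ replaced by $(16Td)^{-1}I$. The replacement changes $f$ by at most $\frac1{16}$ on the feasible set.

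In either case, Theorem 4 shows that an estimate of the optimal value within $\frac14$ determines $\bar\zeta$. So does the initial control of a $\frac14$-optimal $u$, since its coordinate $\zeta$ is within $\frac3{16}$ of $\bar\zeta$.

Suppose a method performs one of these tasks with at most $R$ sweeps. We may assume $R\le Td$. By fixing its random bits suitably, we obtain a deterministic method that finds $\bar\zeta$ with probability at least $\frac23$ for random tables.

There are $(\ell-1)\ell^{h-1}\ge\ell^h/2$ ordinary steps, and the last of them is $L$. If $4(2m)^jR<\ell^h/2$, then by Theorem 6 step $L$ is disclosed only after the last sweep. The output is then a function of $\Pi_L$. Since $N$ is even and $\bar\zeta$ is the parity of $\xi_L$, Theorem 7 bounds the probability of success by $\frac12+\frac1{16}<\frac23$. This is a contradiction.

Because $j\le h-1$ and $2m\ge8$, it follows that
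$$R\ge\frac{\ell^h}{8(2m)^j}\ge(2m)^{(c-1)h}.$$
On the other hand, $Td<(2m)^{(c+1)(2h+10)}$ and $h\ge c$ by (4). Condition (3) now gives $R\ge(Td)^{1/2-\delta}$. □

## 6. Envelope methods, splitting methods and dual dynamic programming.

Numerical methods are usually described in terms of exact solutions of subproblems, and an exact real number could in principle carry unlimited information. For the subproblems in common use this makes no difference.

An *exact subproblem* at stage $t$ is specified by a finite convex function $\varphi$ on the control space, chosen freely by the method. Its answer is a pair $(\bar u,\bar z)$. The vector $\bar u$ is the minimizer of $\varphi$ on $U_t$ having least Euclidean norm. The vector $\bar z$ is the element of least norm among the subgradients $z\in\partial\varphi(\bar u)$ that satisfy
$$z\cdot(u-\bar u)\ge0\quad\text{for all }u\in U_t. \tag{14}$$

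**THEOREM 8.** *The conclusions of Theorem 1 hold, with $b=6d^2J$ in (2), for methods that know all the data except the sets $U_t$ and learn about those sets through at most $J$ exact subproblems at each visit to a stage.*

**Proof.** By Carathéodory's theorem, $\bar u$ lies in the convex hull of at most $d+1$ vertices of $U_t$.

Condition (14) describes the intersection of finitely many half-spaces, one for each vertex, and all of them contain $0$. This intersection misses the convex set $\{z\in\partial\varphi(\bar u):|z|<|\bar z|\}$. By Helly's theorem, the intersection of some $d$ or fewer of the half-spaces already misses it.

We have thus selected at most $2d+1$ vertices. If $U_t$ is replaced by their convex hull, the subproblem has the same answer $(\bar u,\bar z)$. In the problems of Theorem 5, every coordinate of a vertex is $0$, $1/m$ or $1$. The selected vertices can therefore be written with $2d(2d+1)\le6d^2$ bits, and the answer can be recovered from them exactly. On these problems, the method is simulated by a decomposition method with messages of $6d^2J$ bits. □

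The dual objective and its gradient are evaluated in [1, Theorem 5] by one strictly convex subproblem per stage. The primal evaluation involves only the sets $V_t$, which in our problems are public. Theorem 8 therefore applies to every envelope method, however many points it retains and however it combines them, provided each pass through the stages is counted as a sweep. It applies in the same way to splitting methods that handle the sets $U_t$ through stagewise proximal subproblems, even when the dynamics are treated exactly in each iteration.

In dual dynamic programming one has $\varphi=\psi(\bar x,\cdot)$, where $\bar x$ is a trial state and $\psi$ is the stage cost plus the current model of future cost. Any $y$ with $(y,\bar z)\in\partial\psi(\bar x,\bar u)$ is the slope of a valid cut. Theorem 8 thus covers methods that form their cuts in this way, even with polynomially many trial states per pass.

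The construction also bears on stochastic programming. Give the branches of the tree in Section 3 equal probabilities, and multiply each mismatch by the number of nodes at its depth. The result is a stochastic linear program with $h+1$ stages, $S\le Td$ scenarios and at most $3r^4$ control variables per node. A stage of our deterministic problem holds at most $d$ leaves, so one sweep can simulate a round in which every scenario reports $b/d$ bits. At least $S^{1/2-\delta}$ such rounds are therefore needed.

The scope of these results is limited in three ways.

First, they concern the exchange of information. The sets $U_t$ have far more vertices than the messages can list, and no bound is asserted on the time needed to solve a problem that is written out in full.

Second, some growth of $d$ is indispensable. With $(2Td)^{O(d)}$ bits, a stage can describe its polytopes accurately enough for one sweep to suffice. We have not determined the smallest dimension at which the square-root law takes hold.

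Third, the order of the visits matters. After exact penalization of the dynamics and the constraints, our linear problems have the form treated in [12]. In polylogarithmic dimension they can then be solved with $T(\log T)^{O(1)}$ stage subproblems, if each stage to be visited is chosen adaptively. Methods that work in complete sweeps need $T^{3/2-\delta}$ visits. For these problems, the freedom to choose the next stage is worth a factor of nearly $\sqrt T$.
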